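# Robustly Clustering Covariance-Separated Gaussians in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We cluster a mixture of $k$ Gaussians in $\mathbb R^d$, with mixing weights at least $w$, in time polynomial in $d$, $1/w$ and $1/\varepsilon$. We assume that, when the mixture is in isotropic position, every two component covariances differ by at least $C\sqrt{\log(1/\varepsilon)}/w$ in Frobenius norm. An adversary may replace a fraction $\eta\le w/250$ of the sample, and all but an $\eta+\varepsilon$ fraction is clustered correctly. The theorem of Jia and Vempala asks for separation $C\log(k/\varepsilon)/w$ and takes quasi-polynomial time there. Among conditions of this form, ours is optimal up to the constant $C$ for every $k$.

## 1 Introduction

Efficient robust estimators for one Gaussian [7, 18] have led to a good understanding of robust clustering in two settings. For spherical components, separation $O(\sqrt{\log k})$ suffices in quasi-polynomial time [13, 17], and slightly more suffices in polynomial time if there are no outliers [19]. For arbitrary components, separation in total variation distance suffices [4, 6]. There the exponent of the running time grows with $k$, as it must for statistical query algorithms [11]. If all means are zero, the time can be reduced to $d^{O(1)}f(1/w)$ for a rapidly growing $f$ [1].

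This paper concerns a setting between the two. The number of components is large, their shapes are arbitrary, and they are distinguished by their covariances. Jia and Vempala [15, Theorem 1] considered the affine-invariant condition

$$\|\Sigma_i-\Sigma_j\|_F\ge \Delta/w\quad\text{for all }i\ne j,\text{ with the mixture in isotropic position.}\tag{1}$$

For $\Delta\ge C\log(k/\varepsilon)$ and noise $\eta\le w/k$, their theorem gives error $\eta+O(\varepsilon)$ in time $d^{O(\log^2(k/\varepsilon))}\mathrm{poly}(1/w)$. Its running time becomes polynomial when $\Delta$ is a fixed power of $k/\varepsilon$. (A later version of [15] treats two components. Our proofs use neither version.)

Two subsequent works measure separation in the same norm. Bakshi et al. [3, Theorem 4.3] obtain a partial clustering, with a success probability that is exponentially small in $1/w$. Diakonikolas, Kane, Lee, Pensia and Pittas [9, Theorem 1.4] give a fully polynomial algorithm for $\eta=O(w)$ and separation $Cw^{-5}\log(1/w)$. One could also apply optimal clustering of bounded-covariance mixtures [10] to the matrices $xx^T$. These can have standard deviation of order $1/w$, so that route needs separation of order $w^{-3/2}$ even for constant error.

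We show that under (1), a fixed polynomial running time is possible down to the statistical limit, and that this limit on $\Delta$ does not depend on $k$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ be a mixture of $k$ Gaussians $N(\mu_i,\Sigma_i)$ in $\mathbb R^d$, with weights at least $w$ and nonsingular overall covariance. Let $0<\varepsilon\le1/2$, and suppose that (1) holds with*

$$\Delta\ge C\sqrt{\log(1/\varepsilon)}.$$

*A deterministic algorithm, given $k,w,\varepsilon$ and a sample of size $n\ge\mathrm{poly}(d,1/w,1/\varepsilon,\log(1/\phi))$ with noise fraction $\eta\le w/250$, runs in time $\mathrm{poly}(n)$. With probability at least $1-\phi$, it returns a clustering with error at most $\eta+\varepsilon$. The degrees of both polynomials are absolute constants.*

Theorem 1 of [15] also allows a pair to satisfy $\|\mu_i-\mu_j\|^2\ge\Delta/w$ in place of (1). Omitting this alternative loses nothing. In isotropic position, $w\langle\mu_i,v\rangle^2+w\langle\mu_j,v\rangle^2\le1$ for every unit vector $v$. Hence $\|\mu_i-\mu_j\|^2\le2/w$, and the alternative cannot occur for $\Delta>2$.

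Our noise bound improves on $w/k$ for $k>250$ and is within a constant factor of it otherwise. Taking $\varepsilon=w^2/200$ matches the clustering accuracy of [9], at separation $O(w^{-1}\sqrt{\log(1/w)})$. Condition (1) is stronger than separation in total variation, so Theorem 1 does not subsume [1, 4, 6].

The proof gives more when no component is much wider than the whole mixture. Theorem 1 is the case $\lambda=1/w$ of the next statement, since $w(\Sigma_i+\mu_i\mu_i^T)\preceq I$ in isotropic position.

**Theorem 2.** *In the setting of Theorem 1, let $\lambda\in[1,1/w]$ be given to the algorithm. Replace (1) by the assumption that, in isotropic position,*

$$\Sigma_i+\mu_i\mu_i^T\preceq\lambda I\ \text{ for all }i,\qquad \|\Sigma_i-\Sigma_j\|_F\ge\Delta\sqrt{\lambda/w}\ \text{ for all }i\ne j.$$

*With the same bounds on $\Delta$, sample size, time and probability, the error is at most $24\eta+\varepsilon$ if $\eta\le1/(250\lambda)$. It is at most $\eta+\varepsilon$ if $\eta\le w/250$.*

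We do not claim that this separation is optimal for $\lambda\ll1/w$. In Theorem 1, neither the factor $1/w$ nor the factor $\sqrt{\log(1/\varepsilon)}$ can be reduced by more than a constant.

**Proposition 3.** *For all integers $k\ge2$ and $r\ge1$, some mixture with equal weights $w=1/k$ satisfies (1) with $\Delta=\sqrt r/8$ and has the following property. Even without noise and with known parameters, every algorithm has error at least $e^{-4\Delta^2}/7$, with probability tending to $1$ as $n\to\infty$.*

### 1.1 Approach

As in [15], we make the mixture nearly isotropic and work with outer products of the points. After scaling, the second moment matrices $M_j$ of the components satisfy $\sum_j M_j^2\preceq I$. The analysis in [15] uses only the individual bounds $M_j\preceq I$. We use the bound on the sum in two ways.

First, it replaces union bounds over components. Apart from a fixed small set of points, any one candidate center can wrongly attract only a tiny fraction of *one* component's worth of data, in total over all $k$ components. It is therefore enough to find a short list that contains an approximation to almost every $M_j$. False entries in the list do little harm.

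Second, it shows that in a subspace of dimension $O(1/w)$, at least half of the mixture consists of components of constant radius. We delete the dense regions of such a projection, record their centers, and repeat with half the dimension. Every component is eventually deleted. We prove that, with few exceptions, this cannot happen until its center has been recorded. Density is measured in a seminorm that constrains both the Frobenius and the operator norm of the test matrix. This gives $\sqrt{\log(1/\varepsilon)}$, where the Frobenius norm alone would give $\log(1/\varepsilon)$.

Several ingredients come from earlier work. Alternating spectral projection with the removal of clusters goes back to Kannan, Salmasian and Vempala [16]. Filtering is from [7], and the whitened scores of Section 4 are from [8]. Section 5 is a filtering version of the covariance estimator of [17]. The last step follows the greedy rule of Balcan, Blum and Gupta [5]. What is new is the pair of $k$-independent bounds in Lemmas 5 and 6, and the deletion scheme built on them.

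## 2 Background and Preliminaries

**Noise model.** An *original sample* of $n$ points is drawn from $F=\sum_jw_jG_j$. An adversary inspects it and replaces at most $\eta n$ points. The surviving points are *clean*, and the new ones are *corrupted*. The *error* of a partition into $k$ parts is the fraction of points that are corrupted or lie in the wrong part, under the best matching of parts to components.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. Subspaces $V$ consist of symmetric matrices, and $P_V$ is the orthogonal projection onto $V$. We set

$$m_j=w_j/w\ge1,\qquad m=\sum_jm_j=1/w,\qquad\theta=\varepsilon/100,\qquad\rho=C_1\sqrt{\log(1/\theta)},$$

where $C_1$ is a sufficiently large absolute constant. Each sample point has *mass* $1/(wn)$. Thus the sample has mass $m$, and component $j$ has mass about $m_j$.

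**Isotropic position.** A distribution is isotropic if it has mean zero and identity covariance. To make affine maps linear, we replace each point $x$ by $u=(x,1)$. If $x$ is isotropic, then $\mathbb E\,uu^T=I$.

**Gaussian moments.** For a standard Gaussian vector $g$, a locally Lipschitz function $f$ and $p\ge2$, the Maurey–Pisier inequality [20] states that

$$\|f(g)-\mathbb Ef(g)\|_{L^p}\le C_0\sqrt p\,\big\|\,\|\nabla f(g)\|\,\big\|_{L^p}.\tag{2}$$

If $f$ is a polynomial of degree $s$, hypercontractivity [14] gives $\|f\|_{L^p}\le(p-1)^{s/2}\|f\|_{L^2}$. For $z\sim N(\nu,S)$, $M=S+\nu\nu^T$ and symmetric $Q$,

$$\operatorname{Var}(z^TQz)=2\operatorname{tr}(SQSQ)+4\nu^TQSQ\nu\le2\operatorname{tr}(MQMQ).\tag{3}$$

**Uniform convergence.** Suppose that a family of sets is defined by an existential formula over the reals, with at most $s$ variables, parameters and polynomial conditions, all of bounded degree. Then its VC dimension is $\mathrm{poly}(s)$ [12]. Hence $\mathrm{poly}(s,1/\delta,\log(1/\phi))$ samples estimate the probabilities of all its sets to within $\delta$, with probability $1-\phi$.

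**Computation.** We follow the usual convention of treating eigendecompositions and semidefinite programs of polynomial size as exact polynomial-time operations.

## 3 Identifiability

This section states the structural facts behind the algorithm. Their proofs are in Section 8.

**Definition 4 (Normalized mixture).** Let $z$ be an affine image of $x\sim F$. Put $Y=zz^T$ and $M_j=\mathbb E_{G_j}Y$. The mixture is *normalized* by this map if

$$\sum_jm_jM_j^2\preceq I\qquad\text{and}\qquad\|M_i-M_j\|_F>60\rho\ \text{ for all }i\neq j.$$

Fix such a map. Then $0\preceq M_j\preceq I$. For a point from component $j$, write $\xi=Y-M_j$. For symmetric $Q$, define $v_j(Q)^2=\operatorname{tr}(M_jQM_jQ)$. The Cauchy–Schwarz inequality gives

$$v_j(Q)^2\le\operatorname{tr}(M_j^2Q^2),\qquad\text{and hence}\qquad\sum_jm_jv_j(Q)^2\le\|Q\|_F^2.\tag{4}$$

A point from component $j$ is *typical* if

$$|\langle\xi,M_i-M_j\rangle|\le\tfrac1{32}\|M_i-M_j\|_F^2\quad\text{for every }i.$$

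A symmetric matrix $Z$ *deceives* the point if

$$|\langle\xi,Z-M_j\rangle|>\tfrac14\max(\|Z-M_j\|_F,\rho)^2.$$

**Lemma 5.** *For each $j$, a point from $G_j$ is typical with probability at least $1-\theta^2$.*

**Lemma 6.** *If $\|Z\|\le10$, then $\sum_jm_j\,G_j(\text{typical and deceived by }Z)\le\theta^2$.*

For a subspace $V$ with orthonormal basis $(Q_a)$, put $R_j(V)^2=\sum_av_j(Q_a)^2$. By (4),

$$\sum_jm_jR_j(V)^2\le\dim V.\tag{5}$$

Component $j$ is *tight for $V$* if $R_j(V)^2\le10$. Define the seminorm

$$|B|_V=\max\{\langle B,Q\rangle:\ Q\in V,\ \|Q\|_F\le1,\ \|Q\|\le20/\rho\}.$$

**Lemma 7.** *If $j$ is tight for $V$, then $G_j(|\xi|_V>\rho/2)\le\theta^2$.*

The algorithm needs these properties to hold on the sample.

**Definition 8 (Regular sample).** The original sample is *regular* if:

- (a) the points of component $j$ have mass between $(1-\theta^2)m_j$ and $(1+\theta^2)m_j$;
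- (b) $\frac1{wn}\sum_x\langle\xi_x,Q\rangle^2\le3\|Q\|_F^2$ for every symmetric $Q$;
- (c) the atypical points have mass at most $2\theta^2m$;
- (d) for every $Z$ with $\|Z\|\le10$, the typical points deceived by $Z$ have mass at most $2\theta^2$;
- (e) whenever $j$ is tight for $V$, its points with $|\xi|_V>\rho/2$ have mass at most $2\theta^2m_j$.

**Lemma 9 (Completeness).** *For $n\ge\mathrm{poly}(d,1/w,1/\varepsilon,\log(1/\phi))$, with probability at least $1-\phi/2$, the original sample is regular under every affine map into $\mathbb R^{d+1}$ that normalizes the mixture.*

## 4 Subspace Filter

Each input point carries a coefficient $a(x)\in[0,1]$, which starts at $1$ and never increases. The *remaining mass* of a set is the sum of $a(x)/(wn)$ over that set.

**Filter($N$).** If the space of symmetric matrices has dimension at most $N$, return the whole space. Otherwise repeat the following steps.

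1. Form the operator $\mathcal S(Q)=\frac1{wn}\sum_xa(x)\langle Y_x,Q\rangle Y_x$. Let $V$ be the span of its top $N$ eigenvectors.
2. If the $N$th eigenvalue is at most $12$, return $V$.
3. Put $\mathcal W=(\mathcal S|_V)^{-1/2}P_V$ and $\tau(x)=\|\mathcal WY_x\|_F^2$. Multiply each $a(x)$ by $1-\tau(x)/\tau_{\max}$, where $\tau_{\max}=\max\{\tau(x):a(x)>0\}$.

Every update sets a new coefficient to zero, so there are at most $n$ updates.

**Lemma 10.** *Suppose that the mixture is normalized and the original sample is regular. Let $J$ be any set of at most $N/4$ components.*

1. *The filter takes no more mass from the clean points of $J$ than from all other points together.*
2. *If the clean points of a component $j$ have remaining mass at least $0.4$ when $V$ is returned, then $\|M_j-P_VM_j\|_F\le9$.*

*Proof.* At an update, $\frac1{wn}\sum_xa(x)\tau(x)=N$. It suffices to show that the clean points of $J$ contribute at most $N/2$ to this sum.

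Their contribution is $\|B\|_F^2$, where $B$ is the matrix with $N$ rows and one column $\sqrt{a(x)/(wn)}\,\mathcal WY_x$ for each such point. The definition of $\mathcal W$ gives $\|B\|\le1$. Writing $Y_x=M_j+\xi_x$ splits $B$ into a matrix of rank at most $|J|$ and a second matrix. By (b), the second matrix has squared operator norm at most $3/12$. So all but $|J|$ singular values of $B$ are at most $1/2$, and

$$\|B\|_F^2\le|J|+N/4\le N/2.$$

For the second claim, let $Q\perp V$ have $\|Q\|_F=1$. Sum the inequality $\langle M_j,Q\rangle^2\le2\langle Y_x,Q\rangle^2+2\langle\xi_x,Q\rangle^2$ over the clean points of $j$, with coefficients $a(x)/(wn)$. This gives $0.4\langle M_j,Q\rangle^2\le24+6$, so $|\langle M_j,Q\rangle|\le9$. ∎

## 5 Robust Isotropic Position

A constant-factor estimate of $A=\mathbb E_F\,uu^T$ is enough to normalize the mixture.

**Lemma 11.** *Assume the hypotheses of Theorem 2, with $\eta\le1/(250\lambda)$. With probability at least $1-\phi/2$, a polynomial-time algorithm finds $H$ with $A/2\preceq H\preceq4A$. For any such $H$, the map*

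$$z=\Big(\frac{w}{9\lambda}\Big)^{1/4}H^{-1/2}u$$

*normalizes the mixture.*

The proof is in Section 8.1. This is the only step that uses sums of squares, and it uses degree four.

## 6 Algorithm

For a subspace $V$, let $K_V=\{Z\in V:\|Z\|\le10\}$.

**Algorithm 1.** The input is the noisy sample and $k,w,\lambda,\varepsilon$.

1. Apply the map of Lemma 11 and form the matrices $Y_x$. Set $a\equiv1$ and $\mathcal Z=\emptyset$.
2. For rounds $\ell=1,\dots,\lfloor\log_2m\rfloor+1$:
   - (a) Let $V$ be the output of Filter($\lceil8m2^{-\ell}\rceil$).
   - (b) While there is an input point $x_0$ whose ball $\{x:|Y_x-Y_{x_0}|_V\le\rho\}$ has remaining mass at least $\theta$, set $a=0$ on that ball. For each such ball, add to $\mathcal Z$ the point of $K_V$ nearest to $Y_{x_0}$ in Frobenius norm.
3. Label each input point $x$ with an element of $\mathcal Z$ nearest to $Y_x$ in Frobenius norm. From now on, the distance between two points is the Frobenius distance between their labels.
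4. While ungrouped points remain, choose one that has the most ungrouped points within distance $12\rho$. These points are its *core*. Form a group from all ungrouped points within distance $24\rho$ of the chosen point.
5. Output the $k$ largest groups, adding empty groups if there are fewer than $k$. Distribute the other points among them arbitrarily.

Each ball in step 2(b) removes mass at least $\theta$, so

$$|\mathcal Z|\le m/\theta.\tag{6}$$

Evaluating $|\cdot|_V$ and projecting onto $K_V$ are semidefinite programs of size $\mathrm{poly}(d)$. The running time is therefore $\mathrm{poly}(n,d,1/w,1/\varepsilon)$.

## 7 Rounding Analysis

Throughout this section, the mixture is normalized and the original sample is regular. Component $j$ is *missed* if no element of the final list $\mathcal Z$ is within Frobenius distance $3\rho$ of $M_j$. The main claim is that few components are missed.

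**Lemma 12.** *The missed components satisfy $\sum m_j\le(4\eta+10\theta)m$.*

For the analysis, all components start out *active*. A component *retires* at the end of the first round for whose subspace it is tight. We need two auxiliary lemmas.

**Lemma 13.** *At the start of round $\ell$, the active components satisfy $\sum m_j\le m2^{1-\ell}$. Every component retires, and its clean points then have remaining mass at most $2\theta m_j$. Over all rounds, the filter takes mass at most $(\eta+2\theta)m$ from clean points of components that are active at the time.*

*Proof.* The first claim is trivial for $\ell=1$. In round $\ell$ we have $2^{\ell-1}\le m$, so $\dim V\le10m2^{-\ell}$. By (5), the components that are not tight for $V$ satisfy $\sum m_j\le m2^{-\ell}$. After the last round this bound is less than $1$, so no component is still active.

Suppose that $j$ is tight for $V$. Its clean points with $|\xi|_V\le\rho/2$ all lie in the ball around any one of them. When step 2(b) ends, their remaining mass is therefore less than $\theta$. By (e), its other points have mass at most $2\theta^2m_j$. The total is at most $2\theta m_j$.

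Since $m_j\ge1$, at most $m2^{1-\ell}$ components are active in round $\ell$. Lemma 10(1) thus applies with $J$ equal to the active set. Every point other than the clean points of $J$ is corrupted or belongs to a retired component. Over the whole run, the filter can take at most $\eta m+2\theta m$ from such points. ∎

**Lemma 14.** *Suppose that $P=P_VM_j$ satisfies $\|P-M_j\|_F\le9$. Suppose also that step 2(b) deletes a ball and records $Z$ with $\|Z-M_j\|_F>3\rho$. Then every clean point of $j$ in that ball is deceived by $Z$ or by $P$.*

*Proof.* We have $\|P\|\le1+9$, so $P\in K_V$. Put $\delta=\|Z-M_j\|_F$. Since $Z-P\in V$, $M_j-P\perp V$ and $\rho\ge9$,

$$\rho^2\le\delta^2-\rho^2\le\|Z-P\|_F^2\le\delta^2.$$

Also $\|Z-P\|\le20$. Hence $\pm(Z-P)/\|Z-P\|_F$ are admissible in the definition of $|\cdot|_V$. Every point $Y$ of the ball therefore satisfies

$$\langle Y-Y_{x_0},Z-P\rangle\ge-\rho\delta.$$

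Because $Z$ is the projection of $Y_{x_0}$ onto the convex set $K_V$, we have $\langle Y_{x_0}-Z,Z-P\rangle\ge0$. For a clean point of $j$ in the ball, these two inequalities give

$$\langle\xi,Z-P\rangle=\langle Y-P,Z-P\rangle\ge\|Z-P\|_F^2-\rho\delta\ge\delta^2-\rho^2-\rho\delta\ge\tfrac59\delta^2.$$

If neither $Z$ nor $P$ deceived the point, the left side would be at most $\delta^2/4+\rho^2/4\le\frac5{18}\delta^2$. ∎

*Proof of Lemma 12.* Let $\mathcal P$ consist of the matrices $P_VM_j$ that have operator norm at most $10$, taken over all rounds and all components $j$ active in that round. By Lemma 13, $|\mathcal P|\le2m$.

Call a clean point *unreliable* if it is atypical or is deceived by some matrix in $\mathcal Z\cup\mathcal P$. By (c), (d) and (6), the unreliable points have mass at most

$$2\theta^2m+2\theta^2(m/\theta+2m)\le3\theta m.\tag{7}$$

Let $s_j$ be the sum of three quantities: the mass of the replaced points of $j$, the mass of its unreliable points, and the mass that the filter takes from its clean points while it is active. By (7) and Lemma 13,

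$$\sum_js_j\le(2\eta+5\theta)m.$$

It remains to show that $s_j\ge m_j/2$ for every missed $j$.

Suppose that $j$ is missed and $s_j<m_j/2$. We claim that, in every round in which $j$ is active, the deleted balls contain no reliable clean point of $j$. Assume this for the earlier rounds. After the filter of the current round, the clean points of $j$ then have remaining mass at least

$$(1-\theta^2)m_j-s_j>0.4m_j.\tag{8}$$

Lemma 10(2) gives $\|P_VM_j-M_j\|_F\le9$, so $P_VM_j\in\mathcal P$. Since $j$ is missed, Lemma 14 applies to every ball of this round. This proves the claim by induction.

Consequently the lower bound (8) still holds when $j$ retires. This contradicts the upper bound $2\theta m_j$ of Lemma 13. ∎

We now pass from the list to a clustering. Call an input point *good* if it is clean and its label is within $6\rho$ of the matrix $M_j$ of its component. Call all other points *bad*, and let $\beta$ be their fraction.

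**Lemma 15.** *We have $\beta\le6\eta+14\theta$, and $\beta\le\eta+3\theta$ if no component is missed. The output has error at most $4\beta$. If $\beta\le w/5$, it has error at most $\beta$.*

*Proof.* Take a reliable clean point of a component $j$ that is not missed. For $Z\in\mathcal Z$ and $\delta=\|Z-M_j\|_F$, the quantity

$$\|Y-Z\|_F^2-\|\xi\|_F^2=\delta^2-2\langle\xi,Z-M_j\rangle$$

is within $\frac12\max(\delta,\rho)^2$ of $\delta^2$. It is at most $13.5\rho^2$ when $\delta\le3\rho$, and it exceeds $18\rho^2$ when $\delta>6\rho$. So the point is good. The bounds on $\beta$ follow from (a), (7) and Lemma 12.

No group contains good points of two components, because that would give $\|M_i-M_j\|_F\le60\rho$. Suppose that $j$ has $g_j>0$ good points, and consider the first group that contains one of them. These points are pairwise within $12\rho$ and were all ungrouped until then. The core of this group therefore has at least $g_j$ points. There are two cases.

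- If the core contains a good point, the group contains every good point of $j$. We *match* the group to $j$.
- Otherwise the core consists of at least $g_j$ bad points.

Different components have different first groups, so the unmatched components have at most $\beta n$ good points in total. Hence all but $2\beta n$ points are good points in matched groups.

There are at most $k$ matched groups. Each one discarded in step 5 is therefore displaced by a distinct unmatched group of at least the same size. The unmatched groups have at most $2\beta n$ points in total, so the error is at most $4\beta$.

If $\beta\le w/5$, then $g_j\ge(1-\theta^2)wn-\beta n>\beta n$ for every $j$. All components are then matched, and the matched groups are the $k$ largest. Only bad points can count as errors. ∎

## 8 Proofs

### 8.1 Moments of Mixtures

*Proof of Lemma 11.* The procedure below commutes with linear changes of coordinates. We may therefore analyze it with $F$ isotropic, so that $A=I$.

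Let $A_j=\mathbb E_{G_j}uu^T$. Then $\sum_jw_jA_j=I$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $A_j\preceq(\lambda+1)I\preceq2\lambda I$.

For quartic forms in $v$, write $p\sqsubseteq q$ if $q-p$ is a sum of squares. A product of two nonnegative quadratic forms is a sum of squares. Thus

$$\mathbb E_{G_j}\langle u,v\rangle^4=3(v^TA_jv)^2-2\langle\mathbb E_{G_j}u,v\rangle^4\sqsubseteq6\lambda\|v\|^2\,v^TA_jv,$$

and $\mathbb E_F\langle u,v\rangle^4\sqsubseteq6\lambda\|v\|^4$.

With probability $1-\phi/2$, the second and fourth moment tensors of the original sample are within $0.1$ of their expectations in Frobenius norm. To see this, apply Hoeffding's inequality to the component counts. Given the component of each point, every tensor entry is a Gaussian polynomial of degree at most four and variance $O(\lambda^4/n)$, so hypercontractivity applies. On this event,

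$$\frac1n\sum_{\text{original}}\langle u,v\rangle^4\sqsubseteq7\lambda\|v\|^4.\tag{9}$$

The procedure keeps coefficients $b(x)\in[0,1]$, initially $1$, and sets $H=\frac1n\sum_xb(x)u_xu_x^T$. It maximizes

$$\tilde{\mathbb E}\Big[\frac1n\sum_xb(x)\langle u_x,v\rangle^4\Big]$$

over linear functionals $\tilde{\mathbb E}$ on quartic forms that are nonnegative on squares and satisfy $\tilde{\mathbb E}(v^THv)^2=1$. This is a semidefinite program. If the maximum is at most $60\lambda$, the procedure returns $H$. Otherwise it puts $\tau(x)=\tilde{\mathbb E}\langle u_x,v\rangle^4\ge0$, updates $b$ as in step 3 of the filter, and repeats. There are at most $n$ updates.

We claim that the total decrease of $b$ on clean points never exceeds its total decrease on corrupted points. While this holds, $H$ omits at most a $2\eta$ fraction of the original sample. By (9) and Cauchy–Schwarz,

$$H\succeq\big(0.9-\sqrt{14\eta\lambda}\big)I\succeq I/2.$$

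It follows that $\|v\|^4\sqsubseteq4(v^THv)^2$. By (9), the clean points contribute at most $28\lambda$ to the objective. At an update this is less than half of the objective, so the claim is preserved.

At termination, $\frac1n\sum_xb(x)\langle u_x,v\rangle^4\le60\lambda(v^THv)^2$ for every $v$. By Cauchy–Schwarz, the corrupted points contribute at most $\sqrt{60\eta\lambda}\,v^THv\le\frac12v^THv$ to $v^THv$. The clean points contribute at most $1.1\|v\|^2$. Hence $H\preceq2.2I$.

We can now write $M_j=s\,LA_jL^T$, where $s=\frac13\sqrt{w/\lambda}$ and the squared singular values of $L$ lie in $[1/4,2]$. Therefore

$$\sum_jm_jM_j^2\preceq2s^2L\Big(\sum_jm_jA_j^2\Big)L^T\preceq\frac{8\lambda s^2}{w}I\preceq I.$$

Since $\|\mu_j\mu_j^T\|_F\le\lambda\le\sqrt{\lambda/w}$, we have $\|A_i-A_j\|_F\ge(\Delta-2)\sqrt{\lambda/w}$. Hence $\|M_i-M_j\|_F\ge(\Delta-2)/12$. This exceeds $60\rho$ when $C$ is large enough in terms of $C_1$. ∎

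The next bound is a form of the standard estimate for suprema of Gaussian chaos [2]. We include its proof because the means need not be zero.

**Lemma 16.** *In a normalized mixture, let $f=\max\{\langle\xi,Q\rangle:Q\in V,\ \|Q\|_F\le1,\ \|Q\|\le b\}$. Under $G_j$, for every $p\ge2$,*

$$\|f\|_{L^p}=O\big(\sqrt p\,R_j(V)+pb\big).$$

*Proof.* Write $z=\nu+S^{1/2}g$, where $S\preceq M_j\preceq I$. Since $0\le f\le\|P_V\xi\|_F$, inequality (3) gives $\mathbb Ef\le\sqrt2R_j(V)$.

As a function of $g$, $f$ has gradient norm at most $2h$, where $h=\max_Q\|S^{1/2}Qz\|$ and $Q$ ranges over the same set. The function $h$ is $b$-Lipschitz, and

$$\mathbb Eh^2\le\sum_a\operatorname{tr}(Q_aSQ_aM_j)\le R_j(V)^2.$$

Applying (2) to $h$ gives $\|h\|_{L^p}\le R_j(V)+C_0\sqrt p\,b$. Applying (2) to $f$ finishes the proof. ∎

**Lemma 17.** *There is an absolute constant $c>0$ such that, in a normalized mixture, if $r\ge\rho$, $\|Q\|_F\le4r$ and $\|Q\|\le11$, then*

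$$G_j\big(|\langle\xi,Q\rangle|>r^2/64\big)\le v_j(Q)^2e^{-cr^2}.$$

*Proof.* Apply Lemma 16 to the line spanned by $Q$, and use $v_j(Q)\le4r$. This gives $\|\langle\xi,Q\rangle\|_{L^p}=O(\sqrt p\,r+p)$. Take $p=2cr^2$ with $c$ small. The norm is then at most $r^2/(64e)$, so the probability is at most $e^{-2cr^2}$.

By (3) and hypercontractivity, $\mathbb E\langle\xi,Q\rangle^4\le324\,v_j(Q)^4$. Since $r$ is large, the probability is also at most $v_j(Q)^4$. Take the geometric mean of the two bounds. ∎

### 8.2 Identifiability

*Proof of Lemma 5.* Fix $j$ and a scale $r\in\{\rho,2\rho,4\rho,\dots\}$. Put

$$J=\{i:\|M_i-M_j\|_F\le2r\},\qquad\bar M=\frac1{|J|}\sum_{i\in J}M_i,\qquad X_i=M_i-\bar M.$$

For $i\in J$ we have $\|X_i\|\le1$ and $\|X_i\|_F\le4r$. Moreover $j\in J$ and $\|X_j\|_F\le2r$.

Let $T=\sum_{i\in J}X_i^2$. Then

$$T+|J|\bar M^2=\sum_{i\in J}M_i^2\preceq I.$$

Both terms on the left are positive semidefinite, so $T\preceq I$ and $\bar M^2\preceq I/|J|$. The average minimizes the sum of squared distances, so $\operatorname{tr}T\le4r^2|J|$. Using (4) and $M_j^2\preceq2\bar M^2+2X_j^2$, we obtain

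$$\sum_{i\in J}v_j(X_i)^2\le\operatorname{tr}(M_j^2T)\le\frac{2\operatorname{tr}T}{|J|}+2\|X_j\|_F^2\le16r^2.$$

This bound does not depend on $|J|$. By Lemma 17, except with probability $16r^2e^{-cr^2}$, we have $|\langle\xi,X_i\rangle|\le r^2/64$ for all $i\in J$. Since $M_i-M_j=X_i-X_j$, the typicality inequality then holds for every $i$ with $r\le\|M_i-M_j\|_F\le2r$.

Every $i\ne j$ belongs to some scale. The failure probabilities sum to at most $\theta^2$ when $C_1$ is large. ∎

*Proof of Lemma 6.* Let $M_i$ be the center nearest to $Z$. Put $Q=Z-M_i$ and $r=\max(\|Q\|_F,\rho)$, and note that $\|Q\|\le11$.

For any $j$, let $D=\max(\|Z-M_j\|_F,\rho)$. Then $D\ge r$ and $\|M_i-M_j\|_F\le2D$. A typical point of $j$ thus has $|\langle\xi,M_i-M_j\rangle|\le D^2/8$. If $Z$ deceives it, then

$$|\langle\xi,Q\rangle|>D^2/8\ge r^2/8.$$

The matrix $Q$ is the same for all $j$. By Lemma 17 and (4), the sum in the lemma is at most

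$$\sum_jm_jv_j(Q)^2e^{-cr^2}\le r^2e^{-cr^2}\le\theta^2.\qquad∎$$

*Proof of Lemma 7.* Apply Lemma 16 with $b=20/\rho$ and $p=c'\rho^2$. For a small enough absolute constant $c'$, the $L^p$ norm of $|\xi|_V$ is at most $\rho/(2e)$. Markov's inequality bounds the probability by $e^{-c'\rho^2}\le\theta^2$. ∎

*Proof of Lemma 9.* Conditions (a), (c), (d) and (e) count the points of each component in four kinds of sets. Regard the affine map, the matrices $M_1,\dots,M_k,Z$ and the projection $P_V$ as free real parameters. Each kind of set is then defined by an existential formula of size $\mathrm{poly}(d,k)$ and bounded degree. In particular, $\|Q\|\le b$ holds exactly when $Q^2+U^TU=b^2I$ for some $U$.

Apply uniform convergence to the sample, with each point tagged by its component, at accuracy $\theta^2w/k$. For every such set $E$ and every $j$, the points of $j$ in $E$ then have mass within $\theta^2/k$ of $m_jG_j(E)$. This gives (a). Together with Lemmas 5, 6 and 7, it gives (c), (d) and (e).

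For (b), fix an orthonormal basis of the polynomials of degree at most two in $L^2(G_j)$. It has $O(d^2)$ elements. Given the number $n_j$ of points from $G_j$, each entry of their empirical Gram matrix is a Gaussian polynomial of degree at most four and variance at most $81/n_j$. By hypercontractivity, all $k$ Gram matrices have norm at most $1.4$ with the required probability. This event does not depend on the affine map. With (a), (3) and (4), it gives

$$\frac1{wn}\sum_x\langle\xi_x,Q\rangle^2\le1.4(1+\theta^2)\sum_j2m_jv_j(Q)^2\le3\|Q\|_F^2.$$

Since $k\le1/w$, the sample size is as stated. ∎

### 8.3 Proof of the Main Theorems

*Proof of Theorems 1 and 2.* By Lemmas 9 and 11, with probability at least $1-\phi$, step 1 normalizes the mixture and the original sample is regular. Section 6 bounds the running time. By Lemma 15, the error is at most

$$24\eta+56\theta\le24\eta+\varepsilon.$$

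Now suppose that $\eta\le w/250$. If $\eta\le\theta$, the same bound is at most $80\theta\le\varepsilon$.

If $\eta>\theta$, Lemma 12 bounds the sum of $m_j$ over missed components by $14\eta/w<1$. So no component is missed. Lemma 15 gives $\beta\le\eta+3\theta\le w/5$, and hence error at most $\eta+3\theta\le\eta+\varepsilon$. ∎

### 8.4 The Lower Bound

*Proof of Proposition 3.* Use $\lceil k/2\rceil$ blocks of $r$ coordinates each. Component $i$ has mean zero and diagonal covariance. On block $\lceil i/2\rceil$, its variances are $1$ if $i$ is odd and $2$ if $i$ is even. All its other variances are $1/k$.

Any two covariances differ by at least $\sqrt r/2$ in Frobenius norm, and the covariance of the mixture is at most $4wI$. So (1) holds with $\Delta=\sqrt r/8$.

Let $p$ and $q$ be the densities of two components that share a block. By Cauchy–Schwarz,

$$\int\min(p,q)\ge\frac12\Big(\int\sqrt{pq}\Big)^2=\frac12\Big(\frac89\Big)^{r/2}.$$

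There are $\lfloor k/2\rfloor\ge k/3$ such pairs. The Bayes classifier therefore errs with probability at least $\frac16(8/9)^{r/2}\ge\frac16e^{-4\Delta^2}$.

Given the sample, the components of the points are independent. Apply Hoeffding's inequality to each of the $k!$ matchings of parts to components, and the law of large numbers to the conditional Bayes errors. With probability tending to $1$, the error of any algorithm is at least the Bayes error minus $o(1)$. ∎
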